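# Tight worst-case bounds for linear estimators on private anonymized histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

Suresh (2019) showed that an anonymized histogram with $n$ items can be released under $\epsilon$-differential privacy with $\ell_1$ error $O(\sqrt{(n/\epsilon)\log(2/\epsilon)})$ for $\epsilon\le1$. Every linear estimator of unit sensitivity can then be evaluated afterwards with at most this error. We determine how far this guarantee can be improved: for any number of estimators unknown to the curator, we find the optimal worst-case error up to a constant factor, in both privacy regimes.

For one estimator, the optimal error is $n^{1/4}\epsilon^{-5/4}$ when $n^{-1/7}\le\epsilon\le1$. For smaller $\epsilon$, it is $n^{1/3}\epsilon^{-2/3}$ times an explicit logarithmic factor. The $\ell_1$ guarantee becomes optimal exactly when the logarithm of the number of estimators reaches order $\sqrt{n\epsilon\log(2/\epsilon)}$. These lower bounds hold for arbitrary releases and approximate privacy, and a pure, sub-linear time mechanism matches them. We also show that no improvement is possible by plugging estimators into a released histogram.

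## 1 Introduction

An anonymized histogram $h$ records how often the labels of a dataset occur and discards the labels. We write its counts as $n_{(1)}\ge n_{(2)}\ge\cdots$, padded with zeros. Let $|h|$ be their sum, and let the *prevalence* $\varphi_r(h)$ be the number of counts equal to $r$. A *linear estimator* is a statistic
$$f(h)\stackrel{\rm def}{=}\sum_{r\ge1}f(r)\varphi_r(h)=\sum_j f(n_{(j)}).$$
After rescaling, its coefficients belong to
$$\mathcal F\stackrel{\rm def}{=}\{f: f(0)=0,\ |f(r+1)-f(r)|\le1\text{ for all }r\ge0\}.$$
For example, if $h=\{1,4,4\}$ and $f(r)=\min(r,2)$, then $f(h)=5$. Such statistics arise in each of the main applications of anonymized histograms.

**Password frequency lists**: The number of distinct passwords is a linear estimator. So is the number of users who must change their password if at most $t$ may share one. A list is published once [1], and later analysts bring their own questions.

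**Degree distributions**: For the degree sequence of a graph [2], the number of nodes with degree in any given set is a linear estimator.

**Symmetric properties of distributions**: Sample-optimal estimators of entropy, support size and support coverage are linear and have low sensitivity [3].

An estimator known in advance can be released with error $O(1/\epsilon)$. The PrivHist mechanism of Suresh [4] needs no such knowledge, but its guarantee grows as $\sqrt n$. We ask how much of this gap is necessary.

## 2 Differential privacy

### 2.1 Definitions

Let $\ell_1(h,h')=\sum_j|n_{(j)}(h)-n_{(j)}(h')|$, and call histograms at distance one *neighbors*. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if
$$\mathbb E\,\psi(\mathcal M(h))\le e^{\epsilon}\,\mathbb E\,\psi(\mathcal M(h'))+\delta$$
for all neighbors $h,h'$ and all $[0,1]$-valued $\psi$. We write $\epsilon$-DP when $\delta=0$. For inputs at distance $d$, iterating gives group privacy:
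$$\mathbb E\,\psi(\mathcal M(h))\le e^{d\epsilon}\big(\mathbb E\,\psi(\mathcal M(h'))+d\delta\big).\tag{1}$$

Throughout, $\log$ is to base two, and $\lesssim,\gtrsim,\asymp$ hide absolute constants. For $\epsilon\le1$, let $\Lambda=\log(2/\epsilon)$. We fix a large absolute constant $C$ and **assume that $n\ge C$, and that $n\epsilon\ge C\Lambda$ when $\epsilon\le1$**. Up to the constant, this is the range in which the guarantee of [4] beats the trivial error $n$.

### 2.2 Error measure

A curator publishes $W=\mathcal M(h)$, which may be any object. An analyst holding a list $F\subseteq\mathcal F$ then computes from $(W,F)$ an answer $\hat f$ for each $f\in F$. Define
$$\mathcal E(n,\epsilon,\delta,Q)\stackrel{\rm def}{=}\inf\ \sup_{|h|\le n}\ \sup_{|F|\le Q}\ \mathbb E\max_{f\in F}|\hat f-f(h)|,$$
where the infimum is over $(\epsilon,\delta)$-DP mechanisms and all decoding rules. The curator knows $n$ and $Q$ but not $F$, and $F$ does not depend on $W$.

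Summation by parts gives $\sup_{f\in\mathcal F}|f(h)-f(h')|=\ell_1(h,h')$. Thus $\ell_1$ release corresponds to an unlimited number of estimators.

## 3 Previous and new results

### 3.1 Linear estimators

**Previous results**: Blocki, Datta and Bonneau [1] obtained $\ell_1$ error $O(\sqrt n/\epsilon)$. For $\epsilon\le1$, Suresh [4] improved this to $O(\sqrt{n\Lambda/\epsilon})$. Manurangsi [5] proved a matching lower bound and showed that the optimal error for $\epsilon>1$ is $\Theta(\sqrt n e^{-\epsilon})$. We denote these optimal $\ell_1$ rates by $R_\infty$. Their lower bounds concern all of $\mathcal F$ at once, and do not apply to one estimator or to polynomially many.

Ghazi et al. [6] removed the bias of threshold functions evaluated on geometrically perturbed counts, and Hillebrand et al. [7] did so for general functions. We know of no earlier determination of $\mathcal E$, but existing tools give some bounds for $Q=1$:

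- Combining [5] with [7] and tuning the split gives $O(n^{1/4}\epsilon^{-3/2})$ for $n^{-1/2}\le\epsilon\le1$.
- Reconstruction arguments in the style of [8, 9] give $\Omega(n^{1/4}\epsilon^{-3/4})$.

Neither is tight for small $\epsilon$.

**New results**: Let $k=1+\lfloor\log Q\rfloor$. For $\epsilon\le1$, define
$$R=\begin{cases}\sqrt k\;n^{1/4}\epsilon^{-5/4}, & k\le\sqrt{n\epsilon^7},\\[4pt] \left(\dfrac{kn}{\epsilon^2}\log\dfrac{2k}{\sqrt{n\epsilon^7}}\right)^{1/3}, & \sqrt{n\epsilon^7}<k\le\sqrt{n\epsilon\Lambda},\\[8pt] \sqrt{n\Lambda/\epsilon}, & k>\sqrt{n\epsilon\Lambda}.\end{cases}$$
For $\epsilon>1$, define $R=\min(\nu,\sqrt{k\nu})$, where $\nu=\sqrt n e^{-\epsilon}$.

**Theorem 1** (Appendices B–D). *For every $Q\ge1$ and $0\le\delta\le1/n$,*
$$\mathcal E(n,\epsilon,\delta,Q)\asymp R.$$
*The upper bound is attained by the $\epsilon$-DP mechanism PrivLin of Section 4.*

For a single estimator, the optimal exponent of $n$ therefore changes from $1/3$ to $1/4$ at $\epsilon=n^{-1/7}$. For an unlimited number, the theorem recovers the rates of [4, 5].

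**Lower bound technique**: A reconstruction argument draws the estimator independently of the data, so it detects only square-root fluctuations. We instead draw a rapidly oscillating estimator whose peaks are slightly correlated with the true counts. This correlation shifts the answer by much more.

Privacy hides the correlation in two ways: the analyst cannot tell which oscillation contains a count, or whether the count lies on its peak or its trough. Lemma 5 shows that these two effects multiply, for every mechanism.

**Time complexity**: Given the non-zero prevalences in sorted order, PrivLin uses $O(\sqrt{n/\min(\epsilon,1)})$ arithmetic operations and noise samples. Decoding an estimator takes the same order of operations and evaluations of $f$.

### 3.2 When the $\ell_1$ guarantee cannot be improved

The gain in Theorem 1 uses linearity, and it uses a decoder other than substitution into a histogram. Both are necessary, even for one estimator.

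**Theorem 2** (Appendix E). *Let $\mathcal M$ be $\epsilon$-DP.*

*(a) If $\mathcal M$ outputs an anonymized histogram $H$, then $\mathbb E|f(H)-f(h)|\gtrsim R_\infty$ for some $f\in\mathcal F$ and some $h$ with $|h|\le n$.*

*(b) Let $\epsilon\le1/32$. For any form of output and any decoder, there are a statistic $\Phi$ that is $1$-Lipschitz in $\ell_1$ and an $h$ with $|h|\le n$ such that $\mathbb E|\hat\Phi-\Phi(h)|\gtrsim R_\infty$.*

Knowing the exact number of items does not help either. For that setting, [4, Theorem 2] gives $\Omega(\sqrt n e^{-2\epsilon})$, and [5, Section 6] asks whether the exponent can be improved to $-\epsilon$. A short argument shows that it can.

**Proposition 1** (Appendix E). *For $\delta\le1/4$, every $(\epsilon,\delta)$-DP mechanism has expected $\ell_1$ error $\Omega(\sqrt n e^{-\epsilon})$ on some histogram with exactly $n$ items.*

### 3.3 Symmetric property estimation

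**Corollary 1** (Appendix F). *Let $\epsilon\le1$ and $0\le\beta\le1/2$, and let the sample size $n$ be public. From the output of PrivLin, each linear estimator with Lipschitz constant at most $n^{\beta-1}$ can be evaluated with additional expected error at most $\alpha$, provided*
$$n\gtrsim\left(\frac{\Lambda}{\alpha^3\epsilon^2}\right)^{1/(2-3\beta)}.$$

The corresponding term in [4, Corollary 1] is $(\Lambda/(\alpha^2\epsilon))^{1/(1-2\beta)}$. At $\beta=0$, the dependence on accuracy improves from $\alpha^{-2}$ to $\alpha^{-3/2}$. Our lower bounds concern worst-case histograms, and we do not claim that Corollary 1 is optimal for independent samples.

## 4 PrivLin

We extend each $f\in\mathcal F$ to the real line, linearly between integers and by zero on the negative axis. Let $L(b)$ be the Laplace distribution with scale $b$. Let $G(p)$ be the distribution on the integers with mass proportional to $p^{|z|}$.

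### 4.1 Approach

Evaluating $f$ at noisy counts introduces biases, which may all have the same sign. We arrange for most of the error to consist of independent centered terms. Following [5], we split the counts by rank, releasing the largest individually and the others in aggregate.

### 4.2 Low privacy regime

For $\epsilon>1$, existing ingredients suffice. We publish the noisy vector of [5] before its projection step, and decode it with the unbiased estimator of [7].

### 4.3 High privacy regime

**Smoothing**: For boundaries $S=\{s_0<\dots<s_d\}$, define
$$c_i^S(x)=\min\{\max(x-s_{i-1},0),\,s_i-s_{i-1}\},\qquad a_i^S(f)=\frac{f(s_i)-f(s_{i-1})}{s_i-s_{i-1}}.$$
Then $|a_i^S(f)|\le1$ and
$$\|c^S(x)-c^S(x')\|_1\le|x-x'|.\tag{2}$$
Moreover, $f(s_0)+\langle a^S(f),c^S(x)\rangle$ is the linear interpolant of $f$ on $S$, evaluated at the point of $[s_0,s_d]$ nearest to $x$. Summing $c^S$ over the small counts is the smoothing step of [4].

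**Windows for large counts**: Large counts range too widely for a common fine grid. We locate each one approximately and use a fine grid only in a window around that location. The window misses the count half of the time, but Lemma 2 cancels the resulting bias exactly.

> **Algorithm PrivLin**
>
> **Input**: histogram $h$ and parameters $n,\epsilon,Q$. All noise variables are independent.
>
> **If $\epsilon>1$**, set $m=\lceil\sqrt n\rceil$, $p=e^{-\epsilon}$ and $\gamma=p/(1-p)^2$.
>
> L1. For $j\le m$, release $V_j=n_{(j)}+G(p)$.
>
> L2. For $1\le r\le m$, release $U_r=|\{j>m:n_{(j)}\ge r\}|+G(p)$.
>
> L3. Decode
> $$\hat f=\sum_{r\le m}(f(r)-f(r-1))U_r+\sum_{j\le m}\Big[f(V_j)-\gamma\big(f(V_j+1)-2f(V_j)+f(V_j-1)\big)\Big].$$
>
> **If $\epsilon\le1$**, set $m=\lceil\sqrt{n\epsilon}\rceil$, $T=\sqrt{n/\epsilon}$, $q=R/n$, $t=\lceil qT\rceil$, $b=2/\epsilon$ and $w=b\ln2$.
>
> H1. Form $S$ by $s_0=0$ and $s_{i+1}=s_i+1+\lfloor qs_i\rfloor$, stopping at the first $s_d\ge T$.
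>
> H2. Release $U=\sum_{j>m}c^S(n_{(j)})$ with $L(b)$ noise added to each coordinate.
>
> H3. For $j\le m$, release $V_j=n_{(j)}+L(b)$. Let $S_j$ consist of $V_j-w$, $V_j+w$ and the multiples of $t$ between them.
>
> H4. For $j\le m$, release $U^j=c^{S_j}(n_{(j)})$ with $L(b)$ noise added to each coordinate.
>
> H5. Decode
> $$\hat f=\langle a^S(f),U\rangle+\sum_{j\le m}\Big[2\big(f(V_j-w)+\langle a^{S_j}(f),U^j\rangle\big)-f(V_j)\Big].$$

# Appendix

## A Properties of the noise

The first lemma is a standard Bernstein-type maximal inequality.

**Lemma 1.** *Let $|F|\le Q$. For each $f\in F$, let $\xi_1(f),\dots,\xi_d(f)$ be independent and centered. Suppose that $|\xi_i(f)|\le Y_i$ for all $f$, where $\mathbb EY_i^r\le r!\,vb^r$ for all integers $r\ge1$. Then*
$$\mathbb E\max_{f\in F}\Big|\sum_i\xi_i(f)\Big|\le5b\min(dv,\sqrt{kdv}).$$

*Proof.* The left side is at most $\sum_i\mathbb EY_i\le bdv$, which suffices if $k>dv$.

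Otherwise, expanding the exponential gives $\mathbb Ee^{\pm s\xi_i(f)}\le e^{2vs^2b^2}$ for $0<s\le1/(2b)$. By Jensen's inequality, the left side is at most $(\ln(2Q)+2dvs^2b^2)/s$. Use $\ln(2Q)\le2k$ and take $s=\sqrt{k/(dv)}/(2b)$. ∎

**Lemma 2.** *Let $V=x+Z$ with $Z\sim L(b)$, and let $w=b\ln2$. Let $\pi$ be the point of $[V-w,V+w]$ nearest to $x$. For $f\in\mathcal F$, the variable $\xi=2f(\pi)-f(V)-f(x)$ is centered and satisfies $|\xi|\le|Z|$.*

*Proof.* With probability $1/2$, we have $|Z|\le w$ and $\pi=x$. Otherwise $\pi-x=Z-w\operatorname{sign}(Z)$, whose conditional law is $L(b)$ by memorylessness. Hence $2\mathbb Ef(\pi)=f(x)+\mathbb Ef(V)$.

Since $\pi$ lies between $x$ and $V$, we have $|\xi|\le|\pi-V|+|\pi-x|=|Z|$. ∎

## B Privacy analysis of PrivLin

Neighboring histograms differ by one in a single sorted count $n_{(j)}$.

For $\epsilon>1$, the vector perturbed in L1–L2 changes by at most one in $\ell_1$. Hence the geometric noise gives $\epsilon$-DP.

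Let $\epsilon\le1$. If $j>m$, only H2 is affected, and it costs $\epsilon/2$ by (2). If $j\le m$, only $(V_j,U^j)$ is affected. Releasing $V_j$ costs $\epsilon/2$. Given $V_j$, releasing $U^j$ costs another $\epsilon/2$ by (2).

## C Utility analysis of PrivLin

### C.1 Low privacy regime

By [7, Theorem 1], if $V=x+G(p)$ and $f(V)$ is integrable, then
$$\mathbb E\big[f(V)-\gamma(f(V+1)-2f(V)+f(V-1))\big]=f(x).$$
Counts of rank above $m$ are at most $m$. Therefore $\hat f-f(h)$ is a sum of $2m$ independent centered terms. Each is bounded by $|Z|+2\gamma\le|Z|+6p$, where $Z\sim G(p)$ is its noise variable.

We have $\mathbb E|Z|^r\le2ep\sum_{z\ge1}z^re^{-z}\lesssim p\,r!$. Thus Lemma 1 applies with $v=p$ and an absolute constant $b$. It gives error $O(\min(\nu,\sqrt{k\nu}))$.

### C.2 High privacy regime

Put $\kappa=k/\sqrt{n\epsilon^7}$ and $u=R/\sqrt{n\epsilon}=qT$. The definition of $R$ becomes
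$$u=\begin{cases}\sqrt\kappa,&\kappa\le1,\\(\kappa\log2\kappa)^{1/3},&1<\kappa\le\sqrt\Lambda/\epsilon^3,\\ \sqrt\Lambda/\epsilon,&\kappa>\sqrt\Lambda/\epsilon^3.\end{cases}\tag{3}$$
Adjacent expressions agree up to constants at their boundaries. In particular $u\lesssim\sqrt\Lambda/\epsilon$, and $q\le1$ if $C$ is large enough.

**Number of noise variables.** Let $d_*=(T/u)\log(1+u)$. We show that the algorithm uses $O(d_*)$ noise variables.

The function $\log(1+u)/u$ is decreasing, so $d_*\gtrsim T\epsilon\sqrt\Lambda\gtrsim m$. Considering $u\le1$ and $u>1$ separately gives $d_*\ge T/t$. Hence H3–H4 use at most $m(2w/t+3)\lesssim T/t+m\lesssim d_*$ variables.

In H1, $s_{i+1}-s_i\ge(1+qs_i)/2$, so
$$1+qs_{i+1}\ge(1+q/2)(1+qs_i).$$
Since $s_{d-1}<T$, it follows that $d\lesssim1+q^{-1}\log(1+u)\lesssim d_*$.

**Interpolation error.** On an interval of length $g$, a $1$-Lipschitz function differs from its linear interpolant by at most $g/2$. For $f\in\mathcal F$, the difference is zero if the interval lies between consecutive integers.

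A count $x$ of rank above $m$ satisfies $x\le n/m\le T$. If $x\in[s_i,s_{i+1}]$, its interpolation error is at most $s_{i+1}-s_i-1\le qx$. In each window the error is at most $t-1\le u$. The total contribution to H5 is thus at most $qn+2mu\lesssim R$, for every $f$.

**Random error.** The rest of $\hat f-f(h)$ consists of two sums.

- The first is the sum, over $j\le m$, of the variables $\xi$ of Lemma 2.
- The second combines the noise in H2 and H4, with coefficients in $[-2,2]$ that are fixed given $V_1,\dots,V_m$.

Apply Lemma 1 to the first sum, and conditionally to the second. Their expected maxima are
$$\lesssim\epsilon^{-1}\min(d_*,\sqrt{kd_*}).$$
In the first two cases of (3),
$$\frac{kd_*}{\epsilon^2R^2}=\frac{\kappa\log(1+u)}{u^3}\lesssim1.$$
In the third case, $d_*/\epsilon\lesssim T\sqrt\Lambda=R$. This proves the upper bound in Theorem 1.

### C.3 Time complexity

There are at most $\sqrt{2n}$ distinct positive counts. A single pass over them and the boundaries computes L2 or H2. All other work is linear in the size of the release, which is $O(\sqrt n)$ for $\epsilon>1$ and $O(d_*)=O(T)$ for $\epsilon\le1$.

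## D Lower bound for linear estimators

### D.1 A problem on a grid

For $x\in\{1,\dots,2K\}^m$ and $\sigma\in\{\pm1\}^{m\times K}$, define
$$A(x,\sigma)=\sum_{j=1}^m(-1)^{x_j}\sigma_{j,\lceil x_j/2\rceil}.$$
In this subsection, $W$ is generated from $x$ alone by a mechanism that is $(\eta,\delta)$-DP for unit changes in one coordinate. An estimate $\hat A$ is any function of $(W,\sigma)$.

We start with independent $x$ and $\sigma$. The next lemma is a version of the inner product bounds of [8, 9] that also covers large $\eta$.

**Lemma 3.** *Let $K=1$ and $\delta\le1/(4m)$, and let $x,\sigma$ be independent and uniform. With $\mu=me^{-\eta}$, every estimate satisfies $\mathbb E|\hat A-A|\gtrsim\min(\mu,\sqrt\mu)$.*

*Proof.* Draw $x'$ afresh from the conditional law of $x$ given $W$. Let $D$ be the Hamming distance between $x$ and $x'$, and let $y=\mathbb E\sqrt D$. The triples $(x,W,\sigma)$ and $(x',W,\sigma)$ have the same law. By the triangle and Khintchine inequalities,
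$$2\,\mathbb E|\hat A-A|\ge\mathbb E|A(x,\sigma)-A(x',\sigma)|\gtrsim y.$$

The map $x\mapsto x'$ is $(\eta,\delta)$-DP by post-processing. Let $D_j$ count the disagreements outside coordinate $j$. Flipping $x_j$ preserves the uniform law, so
$$\mathbb E\frac{\mathbf 1\{x'_j=x_j\}}{\sqrt{D_j+1}}\le e^\eta\,\mathbb E\frac{\mathbf 1\{x'_j\ne x_j\}}{\sqrt{D_j+1}}+\delta.$$
Summing over $j$ gives
$$\mathbb E\frac{m-D}{\sqrt{D+1}}\le e^\eta y+m\delta.$$
The left side is at least $m/(1+y)-y$ by Jensen's inequality. Also $m\delta\le1/4\le m/(2(1+y))$. Hence $y(1+y)\ge m/(2(1+e^\eta))\ge\mu/4$, which proves the lemma. ∎

We now correlate $\sigma$ with $x$. For $|\theta|\le1/2$, let $x$ be uniform. Given $x$, let $\sigma$ have density $\prod_j\rho_j$ with respect to the uniform law, where
$$\rho_j=1+\theta(-1)^{x_j}\sigma_{j,\lceil x_j/2\rceil}.$$
Write $\mathbb E_\theta$ for expectation in this model. Each row of $\sigma$ contains one biased sign, and $A$ is a sum of $m$ independent signs of mean $\theta$.

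**Lemma 4.** *If $\eta\le1/K$, then every function $\phi$ with values in $[-1,1]$ satisfies*
$$\Big|\frac{d}{d\theta}\mathbb E_\theta\,\phi(W,\sigma)\Big|\le9\eta\sqrt{m/K}+16m\delta.$$

*Proof.* For a possible output $z$, define
$$B_{j,a}(z)=\mathbb E_{\sigma\text{ uniform}}\Big[\phi(z,\sigma)\,\sigma_{j,a}\prod_{i\ne j}\rho_i\Big]\in[-1,1].$$
This depends on $\theta$ and on the coordinates $x_{-j}$, but not on $x_j$.

Let $P_x$ denote expectation over the output on input $x$. Let $x^{j\to c}$ be $x$ with coordinate $j$ set to $c$. Differentiating the density and averaging over $x_j$ gives
$$\frac{d}{d\theta}\mathbb E_\theta\phi=\frac1{2K}\sum_{j=1}^m\sum_{a=1}^K\mathbb E_x\big[P_{x^{j\to2a}}B_{j,a}-P_{x^{j\to2a-1}}B_{j,a}\big].\tag{4}$$

*Step 1: privacy.* Fix $x$ and write $B=B_{j,a}$. Apply privacy to the positive and negative parts of $B$, using $e^\eta-1\le2\eta$. The bracket in (4) is then at most $2\eta P_{x^{j\to2a-1}}|B|+2\delta$ in absolute value.

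The input $x^{j\to2a-1}$ is within $2K$ steps of $x$. By (1),
$$P_{x^{j\to2a-1}}|B|\le e^2(P_x|B|+2K\delta).$$
Since $K\eta\le1$, the bracket is bounded in absolute value by
$$15\eta\,P_x|B_{j,a}|+32\delta.\tag{5}$$
All $mK$ terms now involve the same output distribution.

*Step 2: orthogonality.* Fix $x$ and $z$, and put $\chi_{j,a}=\sigma_{j,a}/\rho_j$. Then
$$B_{j,a}(z)=\mathbb E_\theta[\phi(z,\sigma)\chi_{j,a}\mid x].$$
Given $x$, each $\chi_{j,a}$ is centered, and different rows are independent. Within one row,
$$\mathbb E_\theta[\chi_{j,a}\chi_{j,a'}\mid x]=\mathbb E_{\sigma\text{ uniform}}\frac{\sigma_{j,a}\sigma_{j,a'}}{\rho_j}=\frac{\mathbf 1\{a=a'\}}{1-\theta^2},$$
because $\rho_j$ depends on only one sign. Thus the $\chi_{j,a}$ are orthogonal.

Bessel's inequality gives $\sum_{j,a}B_{j,a}(z)^2\le4/3$, and hence $\sum_{j,a}|B_{j,a}(z)|\le\sqrt{4mK/3}$. Substituting this and (5) into (4) proves the lemma. ∎

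**Lemma 5.** *Let $\eta\le1/K$ and $\delta\le1/(100m)$. There is a law of $(x,\sigma)$, depending only on $m,K,\eta$, under which every estimate satisfies*
$$\mathbb E|\hat A-A|\gtrsim\min\big(m,\sqrt{mK}/\eta\big).$$

*Proof.* Let $\tau=\min\{1/2,\sqrt{K/m}/(36\eta)\}$. It suffices to prove a bound of order $\tau m$.

If $\tau m<8\sqrt m$, restrict $x$ to $\{1,2\}^m$ and apply Lemma 3. Since $\eta\le1$, it gives error $\gtrsim\sqrt m>\tau m/8$.

Otherwise choose $\theta$ uniformly from $\{\pm\tau\}$. By Lemma 4, the two laws of $(W,\sigma)$ have total variation distance at most
$$\tau\big(9\eta\sqrt{m/K}+16m\delta\big)\le1/2.$$
The sign of $\hat A$ therefore differs from that of $\theta$ with probability at least $1/4$. Thus $\mathbb E|\hat A-\theta m|\ge\tau m/4$. Since $\mathbb E|A-\theta m|\le\sqrt m\le\tau m/8$, the error is at least $\tau m/8$. ∎

### D.2 Embedding the grid in histograms

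We adapt the multi-scale encoding of [5], giving each group of counts $2K$ possible positions instead of two.

Fix positive integers $K,J,g$, and let $\lambda=2^{J-1}$ and $m=gJ$. Index the coordinates of $x$ by pairs $j=(i,c)$, with *level* $0\le i<J$ and $0\le c<g$. For each $j$, the histogram $h_x$ contains $\lambda/2^i$ counts equal to
$$v_j(x_j),\qquad\text{where}\quad v_j(z)=2^i(2Kg+2Kc+z),\quad 1\le z\le2K.$$
Call the numbers $v_j(z)$ *sites*. The sites of level $i$ are exactly the multiples of $2^i$ in $(2Kg2^i,\,4Kg2^i]$. Hence the groups never change order, and
$$2Kg\lambda m\le|h_x|\le4Kg\lambda m,\qquad \ell_1(h_x,h_{x'})=\lambda\|x-x'\|_1.\tag{6}$$

Define $f_\sigma(0)=0$ and
$$f_\sigma(v_j(z))=2^{i-1}(-1)^z\sigma_{j,\lceil z/2\rceil}.$$
Interpolate linearly, and keep $f_\sigma$ constant after the last site. A site of level $i$ exceeds the preceding site, or zero, by at least $2^i$. At both points $|f_\sigma|\le2^{i-1}$. Therefore $f_\sigma\in\mathcal F$, and
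$$f_\sigma(h_x)=\tfrac\lambda2A(x,\sigma).\tag{7}$$

### D.3 Many estimators

Split the coordinates into $k'=\min(k,m)$ blocks, each of size at least $m/(2k')$. Draw $(x,\sigma)$ independently across blocks. Let $\bar A\in\mathbb R^{k'}$ list the contributions of the blocks to $A$.

For $s\in\{\pm1\}^{k'}$ with $s_1=1$, let $s\sigma$ be obtained by multiplying block $i$ of $\sigma$ by $s_i$. Give the analyst the list $F=\{f_{s\sigma}\}_s$, which has size at most $2^{k-1}\le Q$. By (7), the true answers are $\frac\lambda2\langle s,\bar A\rangle$.

Choose $y\in\mathbb R^{k'}$ to minimize $\max_s|\frac\lambda2\langle s,y\rangle-\hat f_{s\sigma}|$. The triangle inequality gives
$$\max_{f\in F}|\hat f-f(h_x)|\ge\frac\lambda4\max_s|\langle s,y-\bar A\rangle|=\frac\lambda4\sum_{i=1}^{k'}|y_i-\bar A_i|.\tag{8}$$
After conditioning on all other blocks, $y_i$ is an estimate for block $i$ in the sense of Appendix D.1. We may thus bound each term of (8) separately.

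### D.4 Proof of the lower bound in Theorem 1

**Low privacy regime.** Take $K=J=1$ and $g=m=\lfloor\sqrt n/2\rfloor$. Then $|h_x|\le n$ and $\delta\le1/(4m)$. Lemma 3 and (8) give
$$\mathcal E\gtrsim k'\min\big(\nu/k',\sqrt{\nu/k'}\big)=\min(\nu,\sqrt{k'\nu}).$$
If $k'=m$, this is already of order $\nu$. In either case it is $\gtrsim R$.

**High privacy regime.** Let $\lambda\le1/\epsilon$ be a power of two, and take
$$J=\log(2\lambda),\qquad K=\lfloor1/(\lambda\epsilon)\rfloor,\qquad g=\big\lfloor\sqrt{n\epsilon/(4J)}\big\rfloor.$$
Since $J\le\Lambda$, we have $g\ge1$ and $m\asymp\sqrt{n\epsilon J}$. By (6), $|h_x|\le n$.

By (1), the map $x\mapsto\mathcal M(h_x)$ is $(\eta,\delta')$-DP with $\eta=\lambda\epsilon\le1/K$ and $\delta'=e\lambda/n$. For large $C$,
$$m\delta'\le e\sqrt{\Lambda/(n\epsilon)}\le1/100.$$
Lemma 5 and (8) now give
$$\mathcal E\gtrsim\min\big(\lambda m,\sqrt{k'mK}/\epsilon\big).$$
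When $k'=m$, the first term is the smaller, so we may replace $k'$ by $k$. In the notation of (3),
$$\frac{\mathcal E}{\sqrt{n\epsilon}}\gtrsim\min\Big(\lambda\sqrt J,\ \big(\kappa\sqrt J/\lambda\big)^{1/2}\Big).\tag{9}$$

If $\kappa\le1$, take $\lambda=1$. The right side of (9) is then $\sqrt\kappa=u$.

If $\kappa>1$, take the largest power of two $\lambda\le1/\epsilon$ with $\lambda^3\sqrt{\log(2\lambda)}\le\kappa$. The minimum in (9) is then $\lambda\sqrt J$. By maximality, one of two cases holds.

- If $2\lambda>1/\epsilon$, then $\lambda\sqrt J\gtrsim\sqrt\Lambda/\epsilon\gtrsim u$.
- Otherwise $\lambda^3\sqrt J\asymp\kappa$. Then $J\asymp\log2\kappa$, so $\lambda\sqrt J\asymp(\kappa\log2\kappa)^{1/3}\gtrsim u$.

Thus $\mathcal E\gtrsim u\sqrt{n\epsilon}=R$. ∎

## E Proofs of Theorem 2 and Proposition 1

Both parts of Theorem 2 use the embedding of Appendix D.2 with $K=1$ and $g=\lfloor\sqrt{n/(4\lambda J)}\rfloor$. Then $|h_x|\le n$ and $\lambda m\asymp\sqrt{n\lambda J}$. The map $x\mapsto\mathcal M(h_x)$ is $\eta$-DP, where $\eta=\lambda\epsilon$.

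*Proof of Theorem 2(a).* Let $\lambda$ be the largest power of two not exceeding $\max(1,1/\epsilon)$, so that $\lambda me^{-\eta}\asymp R_\infty$. Let $x$ be uniform. Define $d_x(r)$ as the distance from $r$ to the set consisting of zero and the counts of $h_x$. Then $d_x\in\mathcal F$ and $d_x(h_x)=0$.

Let $\mathcal V$ consist of zero and all sites. Distinct $v,v'\in\mathcal V$ satisfy $|v-v'|\ge\max(v,v')/(4g)$. Fix $r\ge1$, and let $v$ be a nearest point of $\mathcal V$. Every other $v'\in\mathcal V$ satisfies
$$|r-v'|\ge|v-v'|/2\ge v'/(8g).$$
Since $r\le v'+|r-v'|$, this implies $|r-v'|\ge r/(9g)$. Thus $d_x(r)\ge r/(9g)$ unless $v$ is a site occupied by $h_x$.

By privacy, any fixed site is unoccupied with probability at least $1/(1+e^\eta)$ given $H$. Summing over the counts of $H$,
$$\mathbb E\,d_x(H)\ge\frac{\mathbb E|H|}{9g(1+e^\eta)}.$$

Let $E$ be the worst expected plug-in error. The estimator $f(r)=r$ and (6) give $\mathbb E|H|\ge2g\lambda m-E$. Also $E\ge\mathbb E\,d_x(H)$. Together these imply $E\gtrsim\lambda me^{-\eta}$. ∎

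*Proof of Theorem 2(b).* We use a random code, as in the lower bounds for general low-sensitivity functions in [9]. Let $\lambda$ be the largest power of two not exceeding $1/(32\epsilon)$. Then $\eta\le1/32$ and $\lambda m\asymp R_\infty$. Moreover, $m$ exceeds any given constant if $C$ is large enough.

Draw $N=\lceil e^{m/16}\rceil$ independent uniform points $y_1,\dots,y_N\in\{1,2\}^m$. The statistic $\Phi(h)=\min_i\ell_1(h,h_{y_i})$ is $1$-Lipschitz. Compare two experiments.

- In the first, $x$ is uniform and independent of the $y_i$. By Hoeffding's inequality, $\Phi(h_x)\ge\lambda m/4$ except with probability at most $Ne^{-m/8}$.
- In the second, $x=y_I$ for a uniform index $I$, so $\Phi(h_x)=0$.

The likelihood ratio of $(W,y_1,\dots,y_N)$ in the second experiment relative to the first is
$$\frac1N\sum_i\frac{p(W\mid y_i)}{p(W)}.$$
In the first experiment, given $W$, these terms are independent, have mean one, and lie in $[0,e^{\eta m}]$. The ratio thus has variance at most $e^{-m/32}$, so the total variation distance is at most $e^{-m/64}$. Hence any decoder errs by at least $\lambda m/8$ with constant probability in one of the experiments. ∎

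*Proof of Proposition 1.* We use the paired encoding of [4], but compare two inputs through a common neighbor. Let $m=\lfloor\sqrt n/4\rfloor$. For $x\in\{0,1\}^m$, take the counts $4j-3+x_j$ and $4j-x_j$ for $j\le m$. Add one largest count that brings the total to $n$; it does not depend on $x$.

Fix $j$ and $x_{-j}$. Replacing pair $j$ by $\{4j-3,4j-1\}$ gives a histogram with $n-1$ items that is a neighbor of both choices of $x_j$.

The rank of the count $4j-3+x_j$ does not depend on $x$. Let $E_j$ be the event that the output count at that rank is at least $4j-2$. Comparing both inputs with their common neighbor gives
$$\Pr(E_j\mid x_j=0)+\Pr(E_j^c\mid x_j=1)\ge e^{-\epsilon}(1-2\delta).$$
Each of these outcomes contributes at least one to the $\ell_1$ error at that rank. Averaging over $x$ and summing over $j$ gives expected error at least $me^{-\epsilon}/4$. ∎

## F Proof of Corollary 1

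Run PrivLin with $Q=1$. By (3), $u\lesssim(\kappa\Lambda)^{1/3}$, so $R\lesssim(n\Lambda/\epsilon^2)^{1/3}$. For every realization of the sample, an estimator with Lipschitz constant at most $n^{\beta-1}$ is therefore evaluated with expected error
$$O\big(n^{\beta-2/3}(\Lambda/\epsilon^2)^{1/3}\big).$$
This is at most $\alpha$ under the stated condition. ∎
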